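# Universality of Penalized Regression under Arbitrary Linear Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider penalized least squares when the whole data matrix, responses included, is an arbitrary linear function of independent centered variables. Let $V\ge1$ bound the operator norm of the covariance of all its entries. With $n$ samples and $d$ features, we prove Gaussian universality whenever $V\sqrt{n+d}/n\to0$. The result holds for every strongly convex penalty and every bounded signal, and requires only uniformly integrable second moments. The threshold is sharp: in the proportional regime, universality holds for $V=o(\sqrt n)$ and can fail for $V$ of order $\sqrt n$. Moniri and Hassani treated ridge regression with a random isotropic signal and a sub-Gaussian design $AZB$, for which $V=O(1)$. We also show that no smooth convex loss other than the square is universal in this generality, and we identify the non-Gaussian term that survives for the other losses.

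## 1. Introduction

Exact risk formulas in high-dimensional regression are usually derived for Gaussian data and then transferred to other laws by a universality theorem. Most such theorems need independent samples. Moniri and Hassani (2024) proved one for dependent samples. Their design is $X=AZB$, where $Z$ has i.i.d. sub-Gaussian entries, and they show that the estimation error of ridge regression is asymptotically unchanged when $Z$ is made Gaussian. Since their signal is isotropic and their noise is independent of $X$, the error reduces to the trace of a resolvent.

This reduction is lost once the penalty is not quadratic. The model $AZB$ also leaves out basic linear processes. In a vector autoregression, the covariance need not factor into a temporal and a spatial part, and the noise in one response enters all later covariates.

Here we determine how much linear dependence universality can tolerate. We assume no product form, block structure or mixing, and no delocalization of the estimator. Individual rows and columns of the data can be far from Gaussian, and so can the residuals. The proof keeps track of this non-Gaussian part. It shows that the law of the data matters only through its action on the *means* of the primal and dual solutions. For the square loss the dual mean vanishes and the dual equation is linear, so only covariances remain.

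## 2. Preliminaries

We observe $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, and study

$$\hat\beta:=\arg\min_{\beta\in\mathbb R^d}\ \frac1{2n}\|y-X\beta\|^2+r(\beta).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Fix $K\ge2$.

**Condition 1 (Linear Dependence).** The matrix $D:=[X\,|\,y]$ is a finite sum $D=\sum_k\xi_kD_k$. The $D_k$ are deterministic. The *innovations* $\xi_k$ are independent, with mean $0$ and variance $1$. The scaling is such that $\|\mathbb E DD^\top\|\le Kn$ and $\|\mathbb E D^\top D\|\le Kn$.

We measure the strength of the dependence by

$$V:=\max\{1,\|\mathrm{Cov}(\mathrm{vec}\,D)\|\},\qquad \delta:=\frac{V\sqrt{n+d}}{n}.$$

The two norms in Condition 1 are at most $(d+1)V$ and $nV$, so the scaling requirement is automatic when $V$ and $d/n$ are bounded. No linear model for $y$ is assumed.

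**Condition 2 (Penalty).** The function $r:\mathbb R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and $K^{-1}$-strongly convex. Its minimizer has norm at most $K$.

The penalty may be nonsmooth and nonseparable, and it may encode convex constraints.

**Condition 3 (High-Dimensional Asymptotics).** As $n\to\infty$, the constant $K$ is fixed, the variables $\xi_k^2$ are uniformly integrable over $k$ and $n$, and $\delta\to0$.

This allows any fixed innovation law of finite variance. It allows $V=o(\sqrt n)$ when $d=O(n)$, and $d=o(n^2)$ when $V=O(1)$.

A *test function* is a differentiable $\phi$ such that $\|\nabla\phi(0)\|\le1$ and $\nabla\phi$ is $1$-Lipschitz. Up to constant factors, examples are the estimation error $\|\beta-\beta_\star\|^2$ and the prediction error $\|\Sigma^{1/2}(\beta-\beta_\star)\|^2$, for any bounded $\beta_\star$ and $\Sigma$.

### 2.1 Related Work

For ridge regression with dependent samples, Atanasov et al. (2024) treat Gaussian designs of the form $AZB$, and Luo et al. (2024) treat right-rotationally invariant designs. Lahiry and Tieplova (2026) treat Gaussian diagonal autoregressions with independent noise. Huang et al. (2026) treat designs that reduce to a variance profile. Brailovskaya and van Handel (2024) prove universality of resolvents for general sums of independent matrices. This bears on ridge regression, but not on nonlinear estimators.

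For other penalties, universality is known for independent entries (Panahi and Hassibi, 2017; Han and Shen, 2023) and for several classes of independent rows (Montanari and Saeed, 2022; Lahiry and Sur, 2024). Mallory et al. (2025) allow block-dependent and certain mixing samples in logistic regression, under a sup-norm constraint. Mesforush and Parhi (2026) study the Lasso with linearly dependent covariates in the sparse regime. Lovig et al. (2025) show that nonseparable iterations can be non-universal, and handle row or column correlations under a genericity condition. To our knowledge, neither Theorem 4 nor its threshold appears in this literature. Some of these works cover nonlinear dependence or the pure Lasso, which we do not.

Several ideas in the proof come from elsewhere.

- The two norms in Condition 1 and the parameter $V$ are those of Bandeira et al. (2023). Our interpolation is modeled on their path from a Gaussian matrix to its free model, and on Guerra (2003).
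- Our fixed-point equations have the familiar form of state evolution (Berthier et al., 2020) and of the matrix Dyson equation (Helton et al., 2007).
- For i.i.d. samples, Yaakoubi et al. (2026) and Zhang et al. (2026) describe predictions as a non-Gaussian projection of the mean estimator plus Gaussian noise. The latter also interpolate to a surrogate without differentiating the penalty.
- We combine Stein kernels with the Poincaré inequality in the manner of Chatterjee (2009).

## 3. Main Results

All bounds are nonasymptotic. With $c$ a sufficiently large absolute constant, put

$$\eta(M)^2:=M^{-2}+\max_k\mathbb E\big[\xi_k^2\mathbf 1_{|\xi_k|>M}\big],\qquad \mathrm{err}:=K^c\inf_{M\ge1}\big\{\eta(M)+M^c\sqrt\delta\big\}.$$

Condition 3 implies $\mathrm{err}\to0$. If the innovations have a uniformly bounded moment of some order above two, then $\mathrm{err}=O(K^c\delta^{c'})$ for some $c'>0$. In that case $K$ may also grow like a small power of $1/\delta$.

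### 3.1 Universality

**Theorem 4 (Gaussian Universality).** *Assume Conditions 1 and 2. Let $\tilde\beta$ be the estimator (1) computed from centered Gaussian data with the same covariance as $D$. For every test function $\phi$ and every coupling of the two data sets,*

$$\mathbb E\,|\phi(\hat\beta)-\phi(\tilde\beta)|\le3\,\mathrm{err}.$$

*In particular, under Condition 3, $\|\hat\beta-\beta_\star\|^2-\|\tilde\beta-\beta_\star\|^2\to0$ in $L^1$ for every bounded sequence $\beta_\star$.*

**Proof Sketch.** We compare each of the two estimators with a surrogate problem (Theorem 5). For the square loss, the law of the surrogate estimator depends only on the covariance of $D$ (Corollary 6). The details are in Appendix B.

### 3.2 Precise Asymptotics

The surrogate is defined for a general loss. Let $\ell:\mathbb R^n\to\mathbb R$ be convex, with $K$-Lipschitz gradient and $\|\nabla\ell(0)\|\le K$. Let $\hat\beta$ minimize $\ell((X\beta-y)/\sqrt n)+r(\beta)$. The choice $\ell=\frac12\|\cdot\|^2$ gives (1).

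Put $m=n+d+1$, $W=D/\sqrt n$, $W_k=D_k/\sqrt n$, and

$$J_k=\begin{pmatrix}0&W_k^\top\\-W_k&0\end{pmatrix},\qquad J=\sum_k\xi_kJ_k,\qquad \mathcal S(G)=\sum_kJ_kGJ_k^\top .$$

Let $f(w)=r(\beta)$ if $w=(\beta,-1)$, and $f(w)=\infty$ otherwise. For $z=(w,u)\in\mathbb R^m$ set $\Psi(z)=f(w)+\ell^*(u)$, where $\ell^*$ is the convex conjugate. The function $\Psi$ is $K^{-1}$-strongly convex. With $\hat w=(\hat\beta,-1)$, the primal-dual pair $\hat z=(\hat w,\nabla\ell(W\hat w))$ is the unique solution of

$$0\in\partial\Psi(z)+Jz.$$

Call a square matrix $\chi$ *monotone* if $\chi+\chi^\top\succeq0$. A *surrogate* is a square-integrable random vector $z$ that solves

$$0\in\partial\Psi(z)+J\bar z+p+h+\mathcal S(\chi)(z-\bar z),\qquad h\sim\mathsf N(0,\mathcal S(P))\text{ independent of }\xi,\tag{2}$$

where the parameters are deterministic, $\chi$ is monotone, and

$$\bar z=\mathbb Ez,\qquad p=\mathbb E[Jz],\qquad P=\mathrm{Cov}(z),\qquad \mathbb E[zh^\top]=-\chi\,\mathcal S(P).\tag{3}$$

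In (2), the random matrix acts only on the deterministic vector $\bar z$.

**Theorem 5.** *Under Conditions 1 and 2, a surrogate $z^{\rm s}$ exists and is unique in law. For every test function $\phi$ on $\mathbb R^m$,*

$$\mathbb E\,|\phi(\hat z)-\mathbb E\phi(z^{\rm s})|\le\mathrm{err}.$$

**Proof Sketch.** We split $Jz$ into $J\bar z+p$ and a remainder, and gradually replace only the remainder by $h+\mathcal S(\chi)(z-\bar z)$. Each of these terms acts skew-symmetrically in $L^2$. This gives existence, uniqueness, and a formula for the derivative of the saddle value along the path. The derivative pairs a bounded $m\times m$ matrix with the fluctuation of an overlap matrix. That fluctuation has Frobenius norm $O(V/n)$, which is the source of $\delta$. The full proof is in Appendix A.

**Corollary 6.** *Consider the square loss. There are $d\times d$ matrices $\chi_\beta,Q\succeq0$ with the following property. Let $g\sim\mathsf N(0,Q)$ be independent of $D$, and define*

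$$H=\Big(I_n+\tfrac1n\mathbb E[X\chi_\beta X^\top]\Big)^{-1},$$

$$\beta^{\rm s}=\arg\min_\beta\Big\{\tfrac1{2n}\mathbb E_D\big[(y-X\beta)^\top H(y-X\beta)\big]+r(\beta)+\langle g,\beta\rangle\Big\},$$

$$\Gamma=\tfrac1n\mathbb E\big[(y-X\beta^{\rm s})(y-X\beta^{\rm s})^\top\big].$$

*Then*

$$Q=\tfrac1n\mathbb E[X^\top H\Gamma HX],\qquad \mathbb E[\beta^{\rm s}g^\top]=-\chi_\beta Q.\tag{4}$$

*All such pairs give the same law for $\beta^{\rm s}$, and $\mathbb E|\phi(\hat\beta)-\mathbb E\phi(\beta^{\rm s})|\le\mathrm{err}$ for every test function $\phi$.*

### 3.3 Optimality of the Conditions

**Theorem 7.**

*(a) For any sequence $d=d(n)$ with $n\le d\le n^2$, there are data with Rademacher innovations and an elastic-net penalty with the following properties. Conditions 1 and 2 hold with $K=2$, and $\delta\le3$. The estimator $\hat\beta$ is zero, while $\|\tilde\beta\|$ exceeds a positive constant with probability tending to one.*

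*(b) Let $\ell_0:\mathbb R\to\mathbb R$ be convex with Lipschitz derivative, and not of the form $c_0+c_2t^2$. For the loss $\frac1n\sum_i\ell_0(\langle x_i,\beta\rangle-y_i)$, universality fails in a model that satisfies Conditions 1–3 with $V=1$ and $d\le n$.*

**Proof.** Let $F$ be a convex quadratic, and let $\beta$ minimize $F+\frac12\|\cdot\|^2+\alpha\|\cdot\|_1$. By the optimality condition, $\beta=0$ if $\|\nabla F(0)\|_\infty\le\alpha$, and in every case

$$(1+\|\nabla^2F\|)^2\|\beta\|^2\ge\sum_j(|\partial_jF(0)|-\alpha)_+^2.\tag{5}$$

(a) Let $q=\lfloor\sqrt d\rfloor\le n$, and label $q^2$ of the features by pairs $(i,j)\in[q]^2$. For $i,j\le q$ put

$$X_{i,(i,j)}=\sqrt{n/q}\,\xi_{ij},\qquad y_i=\sqrt{n/q}\,\xi_{i0},$$

and set all other entries to zero. This is a linear model with $\beta_\star=0$ and independent noise. We have $\|\mathbb EDD^\top\|\le2n$, $\|\mathbb ED^\top D\|=n$ and $V=n/q$, so $\delta\le3$. Take $\alpha=1/q$.

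The nonzero entries of $X^\top y/n$ are $\xi_{i0}\xi_{ij}/q$. Hence $\hat\beta=0$ for Rademacher innovations. For Gaussian innovations $g_{ij}$, we have $\|X^\top X/n\|=\max_iq^{-1}\sum_{j\ge1}g_{ij}^2\to1$. The right side of (5) tends to $\mathbb E(|g_{10}g_{11}|-1)_+^2>0$. Both limits hold in probability.

(b) Suppose first that $\ell_0'$ is not affine. Then $\psi(t)=t\ell_0'(t)$ is not a polynomial of degree at most two, so some signed measure on four points annihilates $1,t,t^2$ but not $\psi$. Add a small multiple of it to a finitely supported standardized law that charges those points. This gives a standardized bounded $\xi$ with $\mathbb E\psi(\xi)\ne\mathbb E\psi(g)$, where $g\sim\mathsf N(0,1)$.

Take $d=1$, i.i.d. $x_i=\xi_i$, $y=0$ and $r(\beta)=\frac12(\beta-1-\mathbb E\psi(\xi))^2$. By the law of large numbers, the derivative of the objective converges pointwise to a continuous, strictly increasing function. This function vanishes at $\beta=1$ for $\xi$, but not for $g$. The two estimators therefore have different limits.

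In the remaining case, $\ell_0'$ is affine and $c_1:=\ell_0'(0)\ne0$. Take $d=n$, $y=0$, and every $x_i$ equal to $(\xi_1,\dots,\xi_n)/\sqrt n$. Use the elastic net with $\alpha=|c_1|/\sqrt n$. Then $\nabla F(0)=c_1\xi/\sqrt n$, and $\|\nabla^2F\|$ converges in probability to a constant. As in (a), the Rademacher estimator is zero and the Gaussian one stays away from zero. ∎

## 4. Special Cases

**Case 1: $X=AZB$.** Let $y=X\beta_\star+\varepsilon$. Assume that the entries of $Z$ and of $\varepsilon/\sigma_\varepsilon$ are independent and standardized. Then

$$V\le1+\|A\|^2\|B\|^2(1+\|\beta_\star\|^2)+\sigma_\varepsilon^2 .$$

Put $\Omega=AA^\top$, $\Sigma=B^\top B$, $\vartheta=\mathrm{tr}(\Sigma\chi_\beta)/n$ and $\nu=\frac1n\mathrm{tr}[\Omega(I+\vartheta\Omega)^{-1}]$. Corollary 6 gives

$$\beta^{\rm s}=\arg\min_\beta\Big\{\frac\nu2\|B(\beta-\beta_\star)\|^2+r(\beta)+\langle g,\beta\rangle\Big\},\qquad g\sim\mathsf N(0,s^2\Sigma/n),$$

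where

$$s^2=\tfrac1n\mathrm{tr}\Big[\Omega\big(\mathbb E\|B(\beta^{\rm s}-\beta_\star)\|^2\,\Omega+\sigma_\varepsilon^2I\big)(I+\vartheta\Omega)^{-2}\Big],\qquad s^2\vartheta=-\mathbb E\langle g,\beta^{\rm s}\rangle .$$

**Case 2: $X=AZB$ and $r=\frac\lambda2\|\cdot\|^2$.** Conditioning on a random $\beta_\star$, Theorem 4 gives the universality theorem of Moniri and Hassani, with finite variance in place of sub-Gaussianity. We read their theorem with centered entries, fixed $\lambda>0$ and bounded $\|A\|,\|B\|$, which is the setting of the estimates in their proof.

If $s>0$, the last equation of Case 1 becomes $\vartheta=\frac1n\mathrm{tr}[\Sigma(\nu\Sigma+\lambda I)^{-1}]$. Eliminating $\vartheta$ and setting $\kappa=\lambda/\nu$ gives their fixed-point equation.

### 4.1 Examples

**Example 1 (System identification).** Let $x_0=0$ and $x_t=Fx_{t-1}+\xi_t$, where all coordinates of the vectors $\xi_t$ are independent and standardized. Let $y_t=\langle e,x_{t+1}\rangle$ for a unit vector $e$, so that $\beta_\star=F^\top e$. The map from innovations to states has norm at most $\sum_{j\ge0}\|F^j\|$. Hence $V\le2(\sum_j\|F^j\|)^2$. When this sum and $d/n$ are bounded, Theorem 4 gives universality, although the noise is correlated with the design.

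**Example 2 (Reused entries).** Suppose that each cell of $D$ contains one innovation. Each innovation may appear in up to $q$ cells, placed anywhere but never twice in a row or column. Then $\mathbb EDD^\top=(d+1)I$, $\mathbb ED^\top D=nI$ and $V\le q$. For $d=O(n)$, universality holds as long as $q=o(\sqrt n)$.

## 5. Conclusions

For least squares with a strongly convex penalty, the condition $V\sqrt{n+d}=o(n)$ gives Gaussian universality under every linear dependence structure. It cannot be relaxed to $O(n)$ anywhere in the range $n\le d\le n^2$. We have not treated uncentered data or penalties without strong convexity, and we do not claim that our rate is optimal.

## Appendix A. Proof of Theorem 5

Throughout, $C$ denotes a quantity bounded by an absolute power of $K$. For random vectors we write $[z,z']=\mathbb E\langle z,z'\rangle$ and $\|z\|_{L^2}^2=[z,z]$. Put

$$\mu=\frac1{2K},\qquad v^2=\frac{2V}n,\qquad \sigma=\mathrm{diag}(I_{d+1},-I_n).$$

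Then $m^{-1/2}\le v\le v^2\sqrt m\le3\delta$. Condition 1 and the definition of $V$ give

$$\sum_k\|J_kx\|^2\le K\|x\|^2,\qquad \Big\|\sum_k\alpha_kJ_k\Big\|_F\le v\|\alpha\|,\qquad \|\mathcal S(P)\|\le v^2\,\mathrm{tr}P\quad(P\succeq0).\tag{6}$$

The third bound follows from the dual form of the second, because $e^\top\mathcal S(xx^\top)e=\sum_k\langle J_k,ex^\top\rangle^2$. The first bound and Cauchy–Schwarz give $\|\mathcal S(G)\|\le K\|G\|$ and $\|\mathbb E[Jz]\|\le\sqrt K\|z\|_{L^2}$.

Each $J_k$ is skew-symmetric and each $\sigma J_k$ is symmetric. The map $\mathcal S$ preserves monotonicity, and

$$\mathrm{tr}(G\,\mathcal S(G'))=\mathrm{tr}(\mathcal S(G)G'),\qquad \mathcal S(\sigma G)=-\sigma\mathcal S(G).\tag{7}$$

### A.1 Constructing the Interpolation

Fix a test function $\phi$ and $|t|\le\mu$. The operator $\mathcal A=\partial\Psi+t\sigma\nabla\phi$ is maximal and $\mu$-strongly monotone. So for a monotone matrix $G$ and $q\in\mathbb R^m$, the inclusion $0\in\mathcal A(z)+Gz+q$ has exactly one solution $z(G,q)$, and

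$$\|z(G',q')-z(G,q)\|\le\mu^{-1}\|(G'-G)z(G,q)+q'-q\|.\tag{8}$$

The minimizer of $\Psi$ has norm at most $3K$, since $\ell^*$ is minimized at $\nabla\ell(0)$. Hence $z_0:=z(0,0)$ satisfies $\|z_0\|\le C$. For $t=0$ we have $\hat z=z(J,0)$, so (6) and (8) give $\|\hat z\|_{L^2}\le C$.

By Rademacher's theorem, for each $G$ the matrix $R=-\nabla_qz(G,q)$ exists for almost every $q$. It is monotone and $\|R\|\le1/\mu$. We also have the identity $z(G',q')=z\big(G,q'+(G'-G)z(G',q')\big)$. It shows that wherever $R$ exists, $z$ is jointly differentiable, with

$$dz=-R\,(dG\,z+dq).\tag{9}$$

Let $\theta\in[0,\pi/2]$, $a=\cos\theta$, $b=\sin\theta$ and $0\le\rho\le m^{-1/2}$. Whenever $\theta<\pi/2$, we require bounded innovations and $\rho>0$. Given $(\bar z,p,P,\chi)$ with $P\succeq0$ and $\chi$ monotone, let $h\sim\mathsf N(0,\mathcal S(P))$, $g_0\sim\mathsf N(0,I_m)$ and $\xi$ be independent. Define $z=z(G,q)$ with

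$$G=aJ+b^2\mathcal S(\chi),\qquad q=(1-a)(J\bar z+p)+bh-b^2\mathcal S(\chi)\bar z+\rho g_0 .\tag{10}$$

Equivalently, with $z^\circ=z-\bar z$,

$$0\in\mathcal A(z)+Y+\rho g_0,\qquad Y=Y_0+aY_1+bY_2,\tag{11}$$

$$Y_0=J\bar z+p,\qquad Y_1=Jz^\circ-p,\qquad Y_2=h+b\,\mathcal S(\chi)z^\circ .$$

We call $z$ a *solution* if

$$\bar z=\mathbb Ez,\qquad p=\mathbb E[Jz],\qquad P=\mathrm{Cov}(z),\qquad \mathbb E[zh^\top]=-b\chi\mathcal S(P).\tag{12}$$

When $\rho>0$ we also require $\chi=\mathbb ER$. By Gaussian integration by parts, this implies the last equation in (12).

Surrogates are the solutions with $(\theta,t,\rho)=(\pi/2,0,0)$. At $\theta=0$, the solution is $z(J,\rho g_0)$.

**Lemma 8 (Coupling).** *Let $z,z'$ be solutions, possibly with different $(\theta,t,\rho)$. Let their innovations $\xi,\xi'$ be defined on one space, and let them share $g_0$. Then $(h,h')$ can be chosen jointly Gaussian and independent of $(\xi,\xi',g_0)$ so that*

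$$[Y_i,z']=-[z,Y_i'],\qquad [\sigma Y_i,z']=[z,\sigma Y_i']\tag{13}$$

*for $i=2$. If $z'=z$, we may take $h'=h$. If $\xi=\xi'$, then (13) also holds for $i=0$, and for $i=1$ when the innovations are bounded.*

**Proof.** Consider the nonempty compact convex set of matrices $N$ for which

$$\begin{pmatrix}P&N\\N^\top&P'\end{pmatrix}\succeq0.$$

Applying $\mathcal S$ to each block preserves positive semidefiniteness. So for each such $N$ we may draw $(h,h')$ with $\mathbb Ehh'^\top=\mathcal S(N)$. The resulting matrix $\mathbb Ez^\circ z'^{\circ\top}$ lies in the same set, and it depends continuously on $N$ by (8). Brouwer's theorem gives an $N$ with $N=\mathbb Ez^\circ z'^{\circ\top}$. For $z'=z$, take $N=P$.

Write $h$ as a linear function of $h'$ plus an independent Gaussian vector. Then (12) gives $\mathbb Ez'h^\top=-b'\chi'\mathcal S(N^\top)$. By (7),

$$[h,z']=-b'\,\mathrm{tr}(\mathcal S(\chi')N^\top)=-[z,b'\mathcal S(\chi')z'^\circ],$$

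$$[\sigma h,z']=b'\,\mathrm{tr}(\sigma\mathcal S(\chi')N^\top)=[z,\sigma b'\mathcal S(\chi')z'^\circ].$$

These identities, together with the same ones for $z$ and $z'$ exchanged, give (13) for $i=2$.

The other cases follow from

$$[Y_0,z']=\langle p,\bar z'\rangle-\langle\bar z,p'\rangle,\qquad [\sigma Y_0,z']=\langle\sigma p,\bar z'\rangle+\langle\bar z,\sigma p'\rangle,$$

$$[Y_1,z']=[Jz^\circ,z'^\circ],\qquad [\sigma Y_1,z']=[\sigma Jz^\circ,z'^\circ].\qquad∎$$

In particular, in the cases covered by the lemma,

$$[Y_i,z]=0,\qquad [Y_i'-Y_i,z'-z]=0.\tag{14}$$

**Lemma 9 (Existence).** *Solutions exist, and every solution satisfies $\|z\|_{L^2}\le C$.*

**Proof.** We have $[Y,z]=0$ and $[Y,z_0]=\langle p,z_0\rangle=-[z-z_0,Jz_0]$. Strong monotonicity gives

$$\mu\|z-z_0\|_{L^2}^2\le-[Y+\rho g_0,z-z_0]\le(\sqrt K\|z_0\|+1)\,\|z-z_0\|_{L^2}.$$

This proves the bound.

For existence we use the Leray–Schauder theorem (Gilbarg and Trudinger, 2001, Theorem 11.6) in the following form. Let $\mathcal F_s$, $s\in[0,1]$, be a jointly continuous family of self-maps of a closed convex set in a finite-dimensional space. If $\mathcal F_0$ is constant and the fixed points of all $\mathcal F_s$ form a bounded set, then $\mathcal F_1$ has a fixed point. This form follows from the usual one by composing with the projection onto the set.

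Let $\rho>0$. Define $z$ by (10), with $(J_k,p)$ replaced by $(sJ_k,sp)$, and set

$$\mathcal F_s(\bar z,p,P,\chi)=(\mathbb Ez,\ \mathbb E[Jz],\ \mathrm{Cov}(z),\ \mathbb ER).$$

Realize $h$ as the square root of its covariance applied to a standard Gaussian vector. By (8) and dominated convergence, $z$ is continuous in $L^2$ as a function of all the parameters. Since $\mathbb ER=-\rho^{-1}\mathbb Ezg_0^\top$, the family $\mathcal F_s$ is continuous. The map $\mathcal F_0$ is constant. A fixed point of $\mathcal F_s$ is a solution for the matrices $sJ_k$. The fixed points are therefore bounded, by the first part of the proof and $\|\mathbb ER\|\le1/\mu$.

For $\rho=0$ and $\theta=\pi/2$, let $\rho\downarrow0$ along a sequence on which the parameters converge. Then $z$ converges in $L^2$, and (12) passes to the limit. ∎

**Lemma 10 (Stability).** *Let $z,z'$ be solutions with $\theta=\pi/2$ and $t=0$, coupled as in Lemma 8. If the pairs $(\xi_k,\xi_k')$ are independent over $k$, then*

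$$\|z-z'\|_{L^2}\le C\Big(\max_k\|\xi_k-\xi_k'\|_{L^2}+|\rho-\rho'|\sqrt m\Big).$$

*In particular, the surrogate is unique in law.*

**Proof.** Put $\Delta=z'-z$ and $J'=\sum_k\xi_k'J_k$. By strong monotonicity and (14) for $i=2$,

$$\mu\|\Delta\|_{L^2}^2\le-[Y_0'-Y_0+(\rho'-\rho)g_0,\Delta].$$

Now write

$$Y_0'-Y_0=\big(J'\mathbb E\Delta+\mathbb E[J'\Delta]\big)+\big((J'-J)\bar z+\mathbb E[(J'-J)z]\big).$$

The first term is orthogonal to $\Delta$ in $L^2$, by skew-symmetry. By (6), the second has $L^2$ norm at most $2\sqrt K\|z\|_{L^2}\max_k\|\xi_k-\xi_k'\|_{L^2}$. ∎

### A.2 The Saddle Value

Fix bounded innovations and $\rho>0$. Let $\mathcal L(z)=f(w)-\ell^*(u)$. For a solution $z$, define

$$\Phi(\theta,t)=\mathbb E\big[\mathcal L(z)+t\phi(z)\big]+\big[z,\sigma(\tfrac12Y+\rho g_0)\big].$$

Both $f(w)$ and $\ell^*(u)$ are integrable. They are bounded below, and (11) supplies the square-integrable subgradient

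$$s:=-Y-\rho g_0-t\sigma\nabla\phi(z)\in\partial\Psi(z).$$

**Lemma 11.** *Let $z,z'$ be solutions at $(\theta,t)$ and $(\theta',t')$. Put*

$$U=(a'-a)Y_1+(b'-b)Y_2,\qquad \omega=\|U\|_{L^2}+|t'-t|\,\|\nabla\phi(z)\|_{L^2}.$$

*Then*

$$\Big|\Phi(\theta',t')-\Phi(\theta,t)-(t'-t)\,\mathbb E\phi(z)-\tfrac12[z,\sigma U]\Big|\le C\omega^2 .$$

**Proof.** Couple the solutions by Lemma 8, and let $\Delta=z'-z$. By (14), $[Y'-Y,\Delta]=[U,\Delta]$. Since $\Psi$ is $2\mu$-strongly convex,

$$2\mu\|\Delta\|_{L^2}^2\le[s'-s,\Delta]\le\omega\|\Delta\|_{L^2}+\mu\|\Delta\|_{L^2}^2 .$$

Thus $\|\Delta\|_{L^2}\le\omega/\mu$ and $[s'-s,\Delta]\le2\omega^2/\mu$.

The subgradient inequalities for $f$ and $\ell^*$ at both points give

$$\big|\mathcal L(z')-\mathcal L(z)-\tfrac12\langle\sigma(s+s'),\Delta\rangle\big|\le\tfrac12\langle s'-s,\Delta\rangle .$$

Insert the expressions for $s$ and $s'$ into $\Phi(\theta',t')-\Phi(\theta,t)$. The terms with $g_0$ cancel. The terms with $\phi$ are

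$$\mathbb E\Big[t'\phi(z')-t\phi(z)-\tfrac12\langle t\nabla\phi(z)+t'\nabla\phi(z'),\Delta\rangle\Big]=(t'-t)\,\mathbb E\phi(z)+O(C\omega^2),$$

because $\nabla\phi$ is $1$-Lipschitz. By (13), the terms with $Y$ and $Y'$ are

$$\tfrac12[z,\sigma Y']-\tfrac12[z',\sigma Y]=\tfrac12[z',\sigma U]=\tfrac12[z,\sigma U]+O(C\omega^2).\qquad∎$$

It follows that $\Phi$ does not depend on the choice of solution. It is differentiable in $\theta$ on $[0,\pi/2]$, with

$$\partial_\theta\Phi=\tfrac12\big[z,\sigma(aY_2-bY_1)\big].\tag{15}$$

### A.3 Regular Innovations

For $L\ge1$, call a standardized variable $\xi$ *$L$-regular* if it takes values in an interval $I\subset[-L,L]$ and its law dominates $L^{-1}$ times Lebesgue measure on $I$. Such a variable has the following two properties.

First, for a Lipschitz scalar or vector function $F$,

$$\mathrm{Var}\,F(\xi)\le|I|\int_I\|F'\|^2\le2L^2\,\mathbb E\|F'(\xi)\|^2.\tag{16}$$

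By the Efron–Stein inequality, this Poincaré inequality extends with the same constant to functions of independent variables, each of which is $L$-regular or standard Gaussian.

Second, $\mathbb E\xi F(\xi)=\int F'(x)\,\mathbb E[\xi\mathbf 1_{\xi>x}]\,dx$. The weight lies in $[0,1]$ and vanishes outside $I$. The measure it defines therefore has a density $\tau$ with respect to the law of $\xi$, and

$$\mathbb E\xi F(\xi)=\mathbb E\tau(\xi)F'(\xi),\qquad0\le\tau\le L,\qquad\mathbb E\tau(\xi)=1.\tag{17}$$

Below, $C_L$ denotes a quantity bounded by an absolute power of $KL$.

**Lemma 12.** *If all innovations are $L$-regular and $\rho>0$, then $|\partial_\theta\Phi|\le C_L\delta$.*

**Proof.** Write $h=\mathcal S(P)^{1/2}g_1$ with $g_1$ standard Gaussian. Put $x=\bar z+az^\circ$ and $\Lambda=1+\|z\|$, so that $\|x\|,\|z^\circ\|\le C\Lambda$. The symbols $\partial_k$, $\mathbb E_k$ and $\mathrm{Var}_k$ act on $\xi_k$ alone, with the deterministic parameters held fixed.

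*Step 1: the Jacobian.* By (8), $\|z-z_0\|\le\mu^{-1}\|Gz_0+q\|$. The vector $Gz_0+q$ is affine in $(\xi,g_0,g_1)$, and its mean and total variance are at most $C$. Expanding its fourth moment gives $\mathbb E\Lambda^4\le C_L$.

Since $\rho>0$, the vector $q$ has a density conditionally on $\xi$, so (9) applies almost surely. It gives

$$\partial_kz=-RJ_kx.$$

The Jacobian $\mathcal J$ of $z$ with respect to $(\xi,g_0,g_1)$ satisfies

$$\mathcal J\mathcal J^\top=R\big(\mathcal S(xx^\top)+b^2\mathcal S(P)+\rho^2I\big)R^\top.$$

By (6) and $\rho\le v$,

$$\|\mathcal J\|\le Cv\Lambda.\tag{18}$$

*Step 2: integration by parts.* Let $\tau_k=\tau_k(\xi_k)$ be given by (17), and set

$$F_k=(J_kx)(J_kz^\circ)^\top,\qquad T=\sum_k\tau_kF_k.$$

Since $\sigma J_k$ is symmetric,

$$[z,\sigma Y_1]=\sum_k\mathbb E\,\xi_k\langle z^\circ,\sigma J_kz^\circ\rangle=2\sum_k\mathbb E\,\tau_k\langle\sigma J_kz^\circ,\partial_kz\rangle=-2\,\mathbb E\,\mathrm{tr}(\sigma RT).$$

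By the proof of Lemma 8 with $z'=z$, and since $\chi=\mathbb ER$,

$$[z,\sigma Y_2]=2[z,\sigma h]=-2b\,\mathbb E\,\mathrm{tr}(\sigma R\,\mathcal S(P)).$$

Hence (15) becomes $\partial_\theta\Phi=b\,\mathbb E\,\mathrm{tr}\big(\sigma R\,(T-a\mathcal S(P))\big)$. Therefore

$$|\partial_\theta\Phi|\le\mu^{-1}\Big(\|\mathbb ET-a\mathcal S(P)\|_*+\sqrt m\;\mathbb E\|T-\mathbb ET\|_F\Big).\tag{19}$$

*Step 3: the mean of $T$.* We have $\|J_k\|_F\le v$, so $\|J_k\partial_kz\|\le Cv\|J_kx\|$. Thus

$$\|\partial_kF_k\|_*\le Cv\|J_kx\|\big(\|J_kx\|+\|J_kz^\circ\|\big).$$

Each of these terms is at most $Cv^3\Lambda^2$. With (6), we obtain

$$\sum_k\|\partial_kF_k\|_*\le Cv\Lambda^2,\qquad\sum_k\|\partial_kF_k\|_F^2\le Cv^4\Lambda^4.\tag{20}$$

Since $\mathbb Exz^{\circ\top}=aP$, we have $\mathbb ET-a\mathcal S(P)=\sum_k\mathbb E(\tau_k-1)F_k$. As $\mathbb E_k(\tau_k-1)=0$, we may subtract from $F_k$ its value at $\xi_k=0$. With $I_k$ the interval of $\xi_k$, this gives

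$$\|\mathbb E_k(\tau_k-1)F_k\|_*\le2\int_{I_k}\|\partial_kF_k\|_*\le2L\,\mathbb E_k\|\partial_kF_k\|_* .$$

Summing over $k$ yields $\|\mathbb ET-a\mathcal S(P)\|_*\le C_Lv$.

*Step 4: the individual terms.* This step uses the fact that $z^\circ$ is centered. By the Poincaré inequality and (18),

$$\mathbb E\|J_kz^\circ\|^2\le2L^2\,\mathbb E\|J_k\mathcal J\|_F^2\le C_Lv^4,$$

$$\mathrm{Var}\big(\|J_kz^\circ\|^2\big)\le C_Lv^4\,\mathbb E\big[\Lambda^2\|J_kz^\circ\|^2\big].$$

Together with (6), these give $\sum_k\mathbb E\|J_kz^\circ\|^4\le C_Lv^4$. Consequently,

$$\sum_k\mathbb E\|F_k\|_F^2\le2\sum_k\|J_k\bar z\|^2\,\mathbb E\|J_kz^\circ\|^2+2\sum_k\mathbb E\|J_kz^\circ\|^4\le C_Lv^4.\tag{21}$$

*Step 5: the variance of $T$.* For fixed $x'\in\mathbb R^m$, consider the linear map $\zeta\mapsto\sum_k\tau_k(J_k\zeta)(J_kx')^\top$. By (6), its squared Hilbert–Schmidt norm is

$$\sum_{i=1}^m\Big\|\sum_k\tau_k(J_kx')_iJ_k\Big\|_F^2\le L^2v^2K\|x'\|^2.\tag{22}$$

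For each coordinate $j$ of $(\xi,g_0,g_1)$, put

$$T_j:=\sum_k\tau_k\,\partial_jF_k=\sum_k\tau_k\Big(a(J_k\partial_jz)(J_kz^\circ)^\top+(J_kx)(J_k\partial_jz)^\top\Big).$$

Compose the map in (22) with $\mathcal J$, once for $x'=z^\circ$ and once for $x'=x$. By (18),

$$\sum_j\|T_j\|_F^2\le C_Lv^4\Lambda^4.\tag{23}$$

For a Gaussian coordinate $j$, we have $\mathrm{Var}_jT\le\mathbb E_j\|T_j\|_F^2$. For the coordinate $\xi_k$, write $T=(T-\tau_kF_k)+\tau_kF_k$ and apply (16) to the first part. This gives

$$\mathrm{Var}_kT\le C_L\,\mathbb E_k\big(\|T_k\|_F^2+\|\partial_kF_k\|_F^2+\|F_k\|_F^2\big).$$

The Efron–Stein inequality with (20), (21) and (23) now gives $\mathbb E\|T-\mathbb ET\|_F^2\le C_Lv^4$.

Inserting this and Step 3 into (19), we get $|\partial_\theta\Phi|\le C_L(v+v^2\sqrt m)\le C_L\delta$. ∎

We can now treat regular innovations. Assume $\delta\le1$. Let $z^{(0)}$ and $z^{(1)}$ be solutions with $t=0$, at $\theta=0$ and $\theta=\pi/2$ respectively. By Lemma 12, $|\Phi(0,t)-\Phi(\pi/2,t)|\le C_L\delta$ for all $|t|\le\mu$. Applying Lemma 11 in the variable $t$ at both endpoints gives

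$$t\,\big|\mathbb E\phi(z^{(0)})-\mathbb E\phi(z^{(1)})\big|\le C_L\delta+Ct^2\qquad(0<t\le\mu).$$

Take $t=\mu\sqrt\delta$. The Poincaré inequality and (18) also give $\mathrm{Var}\,\phi(z^{(0)})\le C_Lv^2$.

As $\rho\downarrow0$, the $L^2$ distance from $z^{(0)}$ to $\hat z$ tends to zero by (8). So does the distance from $z^{(1)}$ to a suitably coupled $z^{\rm s}$, by Lemma 10. Test functions satisfy

$$|\phi(z)-\phi(z')|\le(1+\|z\|+\|z'\|)\,\|z-z'\|.\tag{24}$$

We conclude that, for $L$-regular innovations,

$$\mathbb E|\phi(\hat z)-\mathbb E\phi(z^{\rm s})|\le C_L\sqrt\delta.\tag{25}$$

### A.4 General Innovations

Fix $M\ge1$ and write $\eta=\eta(M)$. The left side in Theorem 5 is always at most $C$. We may therefore assume $M\sqrt\delta\le1$, which implies $Mv\le3$.

**Regularizing the innovations.** Let $B_k$ be independent Bernoulli variables with mean $M^{-2}$, independent of $\xi$. Put

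$$\mathcal E_k=\{|\xi_k|>M\}\cup\{B_k=1\},\qquad \alpha_k=\mathbb E[\xi_k\mid\mathcal E_k],\qquad s_k^2=\mathrm{Var}(\xi_k\mid\mathcal E_k).$$

Then $M^{-2}\le\mathbb P(\mathcal E_k)\le2M^{-2}$, and

$$\alpha_k^2+s_k^2\le M^2,\qquad s_k^2\ge\frac{M^{-2}\,\mathbb E(\xi_k-\alpha_k)^2}{\mathbb P(\mathcal E_k)}\ge\frac12,\qquad s_k^2\,\mathbb P(\mathcal E_k)\le\mathbb E[\xi_k^2\mathbf 1_{\mathcal E_k}]\le\eta^2.$$

Let $\zeta_k$ be further independent variables. Each is uniform on $[-3M,3M]$ with probability $1/(3M^2)$ and is zero otherwise, so it is standardized. Off $\mathcal E_k$, set $\check\xi_k=\xi_k'=\xi_k$. On $\mathcal E_k$, set

$$\check\xi_k=\alpha_k,\qquad \xi_k'=\alpha_k+s_k\zeta_k.$$

Then $|\check\xi_k|\le M$, the variable $\xi_k'$ is standardized, and $\|\xi_k-\xi_k'\|_{L^2}\le2\eta$.

The interval $[\alpha_k-3Ms_k,\alpha_k+3Ms_k]$ contains $[-M,M]$ and lies in $[-4M^2,4M^2]$. On it, the law of $\xi_k'$ dominates $(18M^6)^{-1}$ times Lebesgue measure. So $\xi_k'$ is $18M^6$-regular.

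**Comparing the estimators.** Write $\hat z(\xi)=z(\sum_k\xi_kJ_k,0)$ with $t=0$, and let $\check z=\hat z(\check\xi)$. The $\check\xi_k$ are centered with variance at most one, so $\|\check z\|_{L^2}\le C$.

Condition on all the pairs $(\check\xi_k,\mathbf 1_{\mathcal E_k})$. The differences $\xi_k-\check\xi_k$ are then independent and centered, with variances $s_k^2\mathbf 1_{\mathcal E_k}$. By (8),

$$\|\hat z(\xi)-\check z\|_{L^2}^2\le\mu^{-2}\sum_k\mathbb E\big[s_k^2\mathbf 1_{\mathcal E_k}\|J_k\check z\|^2\big].$$

Let $\check z^{(k)}$ be obtained from $\check z$ by setting $\check\xi_k=0$. It is independent of $\mathcal E_k$. By (8), used in both directions, $\|J_k\check z\|$ and $\|J_k\check z^{(k)}\|$ differ by a factor of at most $1+Mv/\mu\le C$. The last sum is therefore at most

$$C\eta^2\sum_k\mathbb E\|J_k\check z^{(k)}\|^2\le C\eta^2\sum_k\mathbb E\|J_k\check z\|^2\le C\eta^2.$$

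The differences $\xi_k'-\check\xi_k$ have the same conditional means and variances, so the same argument applies to $\xi'$. Hence $\|\hat z(\xi)-\hat z(\xi')\|_{L^2}\le C\eta$.

**Conclusion of the proof.** By Lemma 10, the surrogates for $\xi$ and $\xi'$ can be coupled within $C\eta$ in $L^2$. Apply (25) to $\xi'$ with $L=18M^6$, and use (24) twice. We obtain

$$\mathbb E|\phi(\hat z)-\mathbb E\phi(z^{\rm s})|\le K^c\big(\eta(M)+M^c\sqrt\delta\big).$$

Taking the infimum over $M$ gives the bound in Theorem 5. Existence and uniqueness are Lemmas 9 and 10. ∎

## Appendix B. Proofs of Corollary 6 and Theorem 4

Let $\ell=\frac12\|\cdot\|^2$. Define $\mathcal T(G)=\mathbb E[WGW^\top]$ and $\mathcal T^*(G)=\mathbb E[W^\top GW]$. Then

$$\mathcal S\big(\mathrm{diag}(G_w,G_u)\big)=\mathrm{diag}\big(\mathcal T^*(G_u),\mathcal T(G_w)\big).$$

Let $\mathcal P_0$ be the closed convex set of parameters of the form

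$$\bar z=(\bar w,0),\qquad p=(p_w,0),\qquad P=\mathrm{diag}(P_w,P_u),\qquad\chi=\mathrm{diag}(\chi_\beta,0,\chi_u),$$

with $P$ and $\chi$ symmetric and positive semidefinite. The zero block of $\chi$ corresponds to the last coordinate of $w$, which is constant.

For such parameters, with $\theta=\pi/2$ and $t=0$, equation (11) splits into

$$0\in\partial f(w)+p_w+h_w+\mathcal T^*(\chi_u)(w-\bar w)+\rho g_{0,w},\tag{26}$$

$$u=H(W\bar w-h_u-\rho g_{0,u}),\tag{27}$$

where $H$ is as in Corollary 6.

The vector $w$ is independent of $(\xi,u)$. So $\mathbb E[Ww]=0$ and $\mathrm{Cov}(z)$ is block diagonal. Also $\mathbb Eu=0$. The matrix $R$ is block diagonal, and its $u$-block is $H$. Its $w$-block is the Hessian of a convex conjugate, hence symmetric and positive semidefinite, and its last row is zero.

Thus $\mathcal F_1$ maps $\mathcal P_0$ into itself, and the same holds for every $\mathcal F_s$. Running the proof of Lemma 9 on $\mathcal P_0$ gives a surrogate whose parameters lie in $\mathcal P_0$ and satisfy $\chi_u=H$.

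For $\rho=0$, equation (27) gives

$$p_w=\mathbb E[W^\top u]=\mathcal T^*(H)\bar w,\qquad P_u=H\,\mathcal T(\bar w\bar w^\top+P_w)\,H=H\Gamma H.\tag{28}$$

Equation (26) becomes

$$0\in\partial f(w)+\mathcal T^*(H)w+h_w,\qquad h_w\sim\mathsf N\big(0,\mathcal T^*(H\Gamma H)\big).\tag{29}$$

Let $g$ consist of the first $d$ coordinates of $h_w$. Then (29) says that $w=(\beta^{\rm s},-1)$, and (3) gives (4). So (4) has a solution.

Conversely, take any solution of (4). Extend $g$ to a Gaussian vector $h_w$ with the covariance in (29), and put $w=(\beta^{\rm s},-1)$. Draw an independent $h_u\sim\mathsf N(0,\mathcal T(\mathrm{Cov}\,w))$. Set

$$u=H(W\,\mathbb Ew-h_u),\qquad\chi=\mathrm{diag}(\chi_\beta,0,H).$$

Define $\bar z$, $p$ and $P$ by the first three equations of (3). Then (28) holds, so $z=(w,u)$ solves (2).

It remains to check the last equation of (3). Its $u$-block holds by linearity, and its off-diagonal blocks vanish by independence. For the $w$-block, regress $h_w$ on $g$. Then (4) gives $\mathbb E[\beta^{\rm s}h_w^\top]=-\chi_\beta\,\mathbb E[gh_w^\top]$, and the last row of the block is zero on both sides. So $z$ is a surrogate, and Corollary 6 follows from Theorem 5.

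Finally, the system (4) involves $D$ only through its covariance. The number $\mathbb E\phi(\beta^{\rm s})$ is therefore the same for the original data and for the Gaussian data. For Gaussian innovations, $\eta(M)^2\le4M^{-2}$, so their error term is at most $2\,\mathrm{err}$. Theorem 4 follows from the triangle inequality. ∎
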